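# Paired Bootstrap Intervals for Adaptive Conformal Methods: Sharp Small-Step Limits on Independent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can one shorten the paired moving-block bootstrap intervals that Opoku and Banahene (2026) use to compare drift-aware spectral conformal prediction (DASC) with adaptive conformal inference (ACI)? By an unbounded factor, even on independent data. We study i.i.d. residuals with a smooth density at the target quantile, and two methods that differ in step size or weight profile. The steps are of order $\gamma\to0$, and the evaluation length $T\gg\gamma^{-3/2}$ is polynomial in $1/\gamma$. Pools are infinite or of order $1/\gamma$, with no weight above a fifth of the step. DASC is covered on Gaussian white noise with a feature window of order $1/\gamma$.

For the difference in mean width, the bootstrap interval has vanishing coverage at block lengths $b\ll\gamma^{-1/2}$. For $\gamma^{-1/2}\ll b\ll\gamma^{-3/2}$ it is too long by a diverging factor, which peaks at order $\gamma^{-1/4}$. It can then miss, with probability tending to one, a difference that a valid interval detects. For the interval score, blocks $b\ll1/\gamma$ give exactly twice the necessary length for any two step sizes with infinite pools. With suitable decay weights they give an arbitrarily large multiple. A local asymptotic lower bound shows that no further shortening is possible, and explicit intervals attain it.

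**Keywords:** conformal prediction; adaptive conformal inference; block bootstrap; forecast comparison; lower bound

**MSC 2020 classes:** 62G15; 62G09; 62M10

## 1 Introduction

Does a paired block bootstrap measure the difference between two adaptive conformal methods as precisely as the data allow? For small step sizes it need not, even when the stream is i.i.d. This paper gives the length of the bootstrap interval as a function of the block length, a lower bound for every locally valid interval, and intervals that attain the bound.

The question comes from Opoku and Banahene (2026). They run DASC and ACI on one stream and resample the per-step differences in width and interval score in moving blocks. Their verdict depends on whether the resulting intervals contain zero. In some cells a score interval contains zero with blocks of 168 hours and excludes it with blocks of 720 hours. They leave open whether this shrinkage is spurious and which block length should be used.

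Both methods correct their level after each outcome, by the rule of Gibbs and Candès (2021). This feedback makes part of each sum of differences telescope. The telescoping part is negligible over a long stream, but the bootstrap counts it again in every block.

We measure the effect for i.i.d. residuals, steps of order $1/n$, pools that are infinite or of order $n$, and a polynomial evaluation length $T\gg n^{3/2}$. Section 3 gives the remaining conditions: a smooth residual law with four moments, a rational target level and a bound on single weights.

**Contributions.**

1. *Standard errors.* The mean width difference has standard error of order $n^{-1/4}T^{-1/2}$, and the mean score difference of order $n^{-1/2}T^{-1/2}$, with explicit constants (Theorem 1).
2. *A sharp lower bound.* An interval that stays valid under vanishing Markov perturbations of the stream cannot improve on these standard errors (Theorem 2). Explicit intervals attain them (Proposition 1).
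3. *The loss at every block length* $b=o(T)$ (Theorem 3). For width it reaches order $n^{1/4}$. In an example with DASC and ACI, the bootstrap misses a real and detectable width difference with probability tending to one (Corollary 1).
4. *A universal factor of two.* For the score and two step sizes with infinite pools, the loss falls strictly from $2$ to $1$ as the blocks grow. For two weight profiles at one step size it can be arbitrarily large (Corollary 2).

No claim is made about the real-data results of Opoku and Banahene, or in favour of spectral weighting.

Section 2 reviews earlier work, Section 3 defines the comparison and Section 4 states the results. Sections 5 and 6 give the limitations and the conclusion.

## 2 Related work

**Online conformal inference.** Gibbs and Candès (2021) prove that the miss count of ACI telescopes. Zaffran et al. (2022, Theorem 3.1) expand the mean width for a small step, exchangeable scores and a known quantile function. Equation (3) below reduces to their expansion for infinite pools. Neither paper gives the sampling law of a difference between two runs.

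**Forecast comparison.** Diebold and Mariano (1995) studentise a mean loss difference by its long-run variance. The closest work is that of Zhu and Timmermann (2020, Section 3.1). For a rolling mean under squared loss, they show that estimation makes the loss difference autocorrelated on i.i.d. data, and that this distorts standard tests. Hansen and Timmermann (2015) use a telescoping identity to simplify comparisons of recursively estimated regressions. Coelho (2026) studies tail forecasts with few exceedances. These results do not treat level feedback. To our knowledge, the factor of two, the width rate $n^{-1/4}$ and the block thresholds are new.

**Resampling in conformal prediction.** The moving-block bootstrap is due to Künsch (1989). Paired block resampling is also used by Han and Lin (2026) and by Wang, Zhou and Dobriban (2026). Zhai, Cheng and Wu (2026) justify block-based inference for the realised coverage of split conformal prediction, where the cutoff is never updated.

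**Techniques.** The proofs use the quantile expansion of Bahadur (1966) and a monotone coupling in the manner of Propp and Wilson (1996). The lower bound follows the efficiency argument for empirical averages of Markov chains (Greenwood and Wefelmeyer, 1995). Here the chain slows down and the variance degenerates as $n$ grows.

## 3 Methods under comparison

### 3.1 Setting and notation

**Assumption 1 (Stream).** The observations $(Y_t)_{t\in\mathbb Z}$ are i.i.d., the point forecast is zero and $R_t=|Y_t|$. The distribution function $F$ of $R_t$ is continuous and $\mathbb ER_t^4<\infty$. The target $\alpha\in(0,1)$ is rational. Near $q^*=F^{-1}(1-\alpha)$, $F$ has a positive, twice continuously differentiable density $f$.

Write $P$ for the law of the stream and $\mathcal H_t=\sigma(Y_i:i\le t)$. Put
$$Q(u)=F^{-1}(1-u),\qquad c=1/f(q^*),\qquad s^2=\alpha(1-\alpha).$$
Limits are taken as $n\to\infty$, with
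$$T/n^{3/2}\to\infty,\qquad T\le n^{A}\ \text{ for some fixed }A.$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$, uniformly in the time indices. We write $X\prec\Psi$, or $X=O_\prec(\Psi)$, if $|X|\le n^\epsilon\Psi$ w.o.p. for every $\epsilon>0$. Constants $C$ do not depend on $n$.

### 3.2 The methods

A method predicts $[-q_t,q_t]$, where
$$q_t=\inf\Big\{r:\sum_iw_{i,t}\mathbf 1\{R_i\le r\}\ge1-\alpha_t\Big\}.$$
It records the miss $E_t=\mathbf 1\{R_t>q_t\}$ and sets $\alpha_{t+1}=\Pi\{\alpha_t+\gamma(\alpha-E_t)\}$. Here $\Pi$ projects onto a fixed interval $[\alpha_{\min},\alpha_{\max}]\subset(0,1)$ with $\alpha$ in its interior. Runs start at level $\alpha$, with a full pool, at time $t_0=-\lceil n^{3/2}\rceil$. They are evaluated on $t=1,\dots,T$.

**Definition 1 (Regular method).** Let $a>0$, let $\kappa$ be a bounded probability density on some $[0,M]$, and put $\kappa[k]=\int_{(k-1)/n}^{k/n}\kappa$. A method is *regular with parameters* $(a,\kappa)$ if $\gamma=a/n$ and:

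1. the weights form a probability vector on the last $m=O(n)$ residuals, given by one function, the same for all $t$, of the last $O(n)$ observations;
2. $\max_iw_{i,t}\le\gamma/5$ w.o.p.;
3. $\sup_r\big|\sum_iw_{i,t}\mathbf 1\{R_i\le r\}-\sum_k\kappa[k]\mathbf 1\{R_{t-k}\le r\}\big|\prec n^{-3/4}$.

The *infinite pool*, $q_t=Q(\alpha_t)$ with $\gamma=a/n$, counts as regular with parameters $(a,0)$.

DASC computes a feature from the last $\ell$ observations: the periodogram, averaged over a fixed number of nearly equal bands and scaled to unit norm. Its drift score $D_t$ is the distance between a recent mean of the features and their kernel-weighted mean over the pool. It keeps the last
$$m_t=\lfloor m-(m-m_{\min})\min\{1,D_t/\lambda_0\}\rfloor$$
residuals, and weights them by a Gaussian kernel in the distance to the current feature.

**Lemma 1 (Examples).** With $m=\lceil Mn\rceil$ and $\gamma=a/n$, the following methods are regular.

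- (a) Equal weights, if $aM>5$. Here $\kappa$ is uniform on $[0,M]$.
- (b) Weights proportional to $e^{-\lambda(t-i)/n}$, if $a>5\lambda/(1-e^{-\lambda M})$. Here $\kappa(u)\propto e^{-\lambda u}$ on $[0,M]$.
- (c) DASC on Gaussian white noise, if $aM>5$, $\ell\asymp n$, and the bandwidth, the threshold $\lambda_0$ and the length of the recent mean are fixed. Here $\kappa$ is uniform on $[0,M]$.

### 3.3 Paired differences

Two methods $j=1,2$ run on the same stream. Their differences in width and in interval score are
$$d^W_t=2(q_{1,t}-q_{2,t}),\qquad d^S_t=d^W_t+\frac2\alpha\{(R_t-q_{1,t})^+-(R_t-q_{2,t})^+\}.$$
A symbol without $W$ or $S$ refers to either measure. The statistic is $\bar d=T^{-1}\sum_{t=1}^Td_t$. The estimand under a law $P'$ is $\theta(P')=\mathbb E_{P'}\bar d$, and $\theta=\theta(P)$.

Fix a confidence level $1-\eta$ and put $z=\Phi^{-1}(1-\eta/2)$, where $\Phi$ is the standard normal distribution function. The bootstrap draws $T/b$ blocks with replacement from the $T-b+1$ blocks of $b$ consecutive differences. The *bootstrap interval* runs between the exact $\eta/2$ and $1-\eta/2$ quantiles of the resampled mean. Throughout, $b$ divides $T$ and $b/T\to0$.

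## 4 Theory

Every statement in this section assumes the setting of Section 3, with two regular methods such that $(a_1,\kappa_1)\ne(a_2,\kappa_2)$. The proofs are in Appendix A.

### 4.1 The standard errors

For $u>0$ put
$$g_j(u)=a_je^{-a_ju},\qquad h_j=g_j+\kappa_j-g_j*\kappa_j,\qquad h=h_1-h_2,\qquad H(u)=\int_0^uh,$$
and extend these functions by zero to $u\le0$. The function $h_j$ describes how method $j$ responds to one large residual. Let $\|\cdot\|$ be the norm of $L^2(0,\infty)$. For $r>0$, $\beta>0$ and real $u>v$, define
$$\psi(r)=h(r)-\int_0^\infty\{h_1(t)h_1(t+r)-h_2(t)h_2(t+r)\}\,dt,$$
$$A_\beta(u,v)=\mathbf 1\{0\le u\le\beta\}h(u-v)-\int_0^\beta\{h_1(t-u)h_1(t-v)-h_2(t-u)h_2(t-v)\}\,dt,$$
$$\Lambda(\beta)=\int_{\mathbb R}\{H(u+\beta)-H(u)\}^2du,\qquad\Gamma(\beta)=\iint_{u>v}A_\beta(u,v)^2\,du\,dv.$$

**Lemma 2 (Non-degeneracy).** Both $\|h\|$ and $\|\psi\|$ are positive. The functions $\Lambda$ and $\Gamma$ are continuous and positive on $(0,\infty)$.

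- As $\beta\to0$, $\Lambda(\beta)\sim\beta^2\|h\|^2$ and $\Gamma(\beta)\sim\beta\|h\|^2$.
- As $\beta\to\infty$, $\Lambda(\beta)\to2\|H\|^2$ and $\Gamma(\beta)\sim\beta\|\psi\|^2$.

**Theorem 1 (Sampling law).** For each measure, $\sqrt T(\bar d-\theta)/\sigma\Rightarrow N(0,1)$, where
$$\sigma_W^2=4c^2s\|h\|\sqrt{\frac2{\pi n}},\qquad\sigma_S^2=\frac{4c^2(1-\alpha)^2\|\psi\|^2}n.$$

### 4.2 A lower bound on the length

Call an interval *efficient* if, under $P$, its endpoints are $\bar d\pm\{z+o_P(1)\}\sigma/\sqrt T$.

**Theorem 2 (Lower bound).** For each measure there is a family of sequences of laws $P_{\tau,K}$, indexed by $\tau\in\mathbb R$ and $K>0$, with $P_{0,K}=P$. Each is contiguous to $P$. Under each, the conditional density of $Y_t$ given the past, relative to its law under $P$, is $1+o(1)$ uniformly. For $1\le t\le T$ this density is a time-invariant function of $Y_t$, the two levels and the last $\lceil n^{4/3}\rceil$ observations. Moreover:

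- (a) Let $J_n$ be any interval computed from the stream, with $\liminf_nP_{\tau,K}\{\theta(P_{\tau,K})\in J_n\}\ge1-\eta$ for all $\tau$ and $K$. If $P\{|J_n|\le2z'\sigma/\sqrt T\}\to1$, then $z'\ge z$.
- (b) Every efficient interval covers $\theta(P_{\tau,K})$ with $P_{\tau,K}$-probability tending to $1-\eta$.

In words: $2z\sigma/\sqrt T$ is the shortest length that can be guaranteed by an interval that tolerates a vanishing amount of serial dependence. This holds even if $F$ is known.

### 4.3 The length of the bootstrap interval

With $\beta=b/n$, put
$$\varrho_W^2=\mathbf 1\{\beta\ge1\}+s\sqrt{\frac{\pi n}2}\,\frac{\Lambda(\beta)}{\beta\|h\|},\qquad\varrho_S^2=\varrho_S(\beta)^2=\frac{\Gamma(\beta)}{\beta\|\psi\|^2}.\tag{1}$$
Set $\varrho_S(0)=\|h\|/\|\psi\|$, the limit for $b=o(n)$.

**Theorem 3 (Loss at every block length).** For each measure, the endpoints of the bootstrap interval are
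$$\bar d\pm\{z+o_P(1)\}\,\varrho\,\sigma/\sqrt T.\tag{2}$$
It covers $\theta$ with probability $2\Phi(z\varrho)-1+o(1)$.

In words: $\varrho$ is the ratio of the bootstrap length to the lower bound of Theorem 2.

### 4.4 Width: an unbounded loss

**Corollary 1.**

(a) We have $\varrho_W^2\asymp b/\sqrt n$ for $b<n$, and $\varrho_W^2-1\asymp n^{3/2}/b$ for $b\ge n$. Hence:

| Block length | Length ratio $\varrho_W$ | Limiting coverage |
|---|---|---|
| $b\ll n^{1/2}$ | tends to $0$ | $0$ |
| $n^{1/2}\ll b\ll n^{3/2}$ | tends to $\infty$; order $n^{1/4}$ at $b\asymp n$ | $1$ |
| $b\gg n^{3/2}$ | tends to $1$ | $1-\eta$ |

(b) The mean width difference is
$$\theta_W=-\frac{f'(q^*)}{f(q^*)^3}\,\frac{s^2(\|h_1\|^2-\|h_2\|^2)}n+o(1/n).\tag{3}$$
Suppose its leading term is nonzero, $b\asymp n$ and $T=o(n^2)$. Then, with probability tending to one, the bootstrap interval contains zero and any given efficient interval excludes zero.

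(c) The leading term is nonzero for DASC against equal-weight ACI under the conditions of Lemma 1(a) and (c), with a common pool length and $a_1\ne a_2$. The method with the smaller step is the narrower one.

Multiplying the block length by a fixed number preserves $b\asymp n$. A sensitivity check of that kind therefore does not reveal the failure in (b). The common choice $b\asymp T^{1/3}$ falls in the middle row of the table whenever $T\ll n^{9/2}$.

### 4.5 Interval score: a factor of two, and beyond

**Corollary 2.**

(a) For infinite pools and any $a_1\ne a_2$,
$$\varrho_S(\beta)^2=1+\frac{2-e^{-2a_1\beta}-e^{-2a_2\beta}}{2(a_1+a_2)\beta}+\frac{e^{-2a_2\beta}-e^{-2a_1\beta}}{(a_1-a_2)\beta}.\tag{4}$$
The ratio $\varrho_S$ decreases strictly from $2$ to $1$.

(b) For the methods of Lemma 1(a) or (c) with $a_1\neq a_2$, and each $\beta\ge0$, $\varrho_S(\beta)$ tends to its value in (a) as both pool parameters $M$ tend to infinity.

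(c) Let both methods have the same $a$ and $M$. Let the first use equal weights, and the second the weights of Lemma 1(b) with $0<\lambda<a/5$. Then
$$\lim_{M\to\infty}\varrho_S(0)=2(1+a/\lambda).$$
So the loss for the score has no bound that is uniform over regular methods.

*Remark 1 (Why two).* The following is an explanation and is not used in the proofs. Let $x_t=\alpha_t-\alpha$, and let $\xi_t$ be the centred indicator of $R_t>q^*$. With an infinite pool, the excess score is approximately proportional to
$$x_t\xi_t+\tfrac12x_t^2=\tfrac12x_t\xi_t+\tfrac12x_t(x_t+\xi_t).$$
Since $x_{t+1}\approx x_t-\gamma(x_t+\xi_t)$, the last term telescopes up to a nearly deterministic drift, as in the analysis of online gradient descent (Zinkevich, 2003). A short block sees all of the noise $x_t\xi_t$, but only half of it accumulates.

### 4.6 Intervals that attain the bound

**Proposition 1.** The following intervals are efficient.

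- (a) For width, $\bar d^W\pm2z\,\hat c\,\sqrt{N_T}/T$. Here $N_T$ counts the evaluation steps at which exactly one method misses, and $\hat c$ is any consistent estimator of $c$.
- (b) For the score, the bootstrap interval rescaled about $\bar d^S$ by $1/\varrho_S(b/n)$.

The interval in (a) needs no block length. It multiplies the standard error of McNemar (1947) for paired proportions by the slope of width against coverage. One may take $\hat c$ to be the difference quotient of the sample quantiles at $1-\alpha\pm T^{-1/4}$. The factor in (b) depends only on the steps, the weight profiles and $b$.

### 4.7 Summary of what is proved

| Statement | Status | Scope within Section 3 |
|---|---|---|
| Theorems 1 and 3, Proposition 1 | proved | different steps or weight profiles |
| Theorem 2 | proved | local and asymptotic |
| Corollary 1 | proved | missed difference needs $b\asymp n$ and $T=o(n^2)$ |
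| Corollary 2 | proved | (a) infinite pools; (b), (c) let $n\to\infty$, then $M\to\infty$ |

## 5 Discussion and limitations

**What the results show.** A paired score interval that shrinks as the blocks grow need not signal a failure of the bootstrap. Under (4) the shrinkage is a move towards the correct length. For width, stability over block lengths of order $1/\gamma$ does not show that the interval is well calibrated.

**Size of the effect.** The steps $0.03$ and $0.02$ are those of the electricity cell with the ridge forecaster in the equal-budget study of Opoku and Banahene. For these steps, (4) gives ratios $1.06$ and $1.01$ at blocks of 168 and 720. For the steps $0.05$ and $0.015$, it gives $1.43$, $1.14$ and $1.06$ at blocks of 21, 63 and 126. These are values of a limit formula, not measurements on their data.

**Limits of the results.**

- *Independent residuals.* Dependence, drift and fitted forecasters are not covered. The corrections in Proposition 1 are not justified for them.
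- *Matched methods.* DASC and ACI with the same step and pool have the same parameters, and that case is excluded. So are strongly localised spectral weights.
- *Finite samples.* No finite-sample error bound is given, and no simulation was run.
- *Few blocks.* The case of bounded $T/b$ is not covered.

## 6 Conclusion

On i.i.d. residuals with small steps, level feedback can make paired block-bootstrap intervals much longer than necessary. The width interval can be shortened by a factor of order up to $\gamma^{-1/4}$. The score interval can be shortened by a factor of up to two for different steps with infinite pools, and by arbitrarily large factors for different weights. No locally valid interval can guarantee more.

## Appendix A. Proofs

We first linearise each run and show that it forgets its past. These two facts give the law of a block sum, from which the three theorems follow.

### A.1 Tools and the first two lemmas

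Let $\mathcal M$ be a sum of martingale differences $X_t$, with predictable variation $\mathcal V$. We use four standard facts.

- *Freedman's inequality* (Freedman, 1975). If $|X_t|\le B$, then $P\{|\mathcal M|\ge x,\ \mathcal V\le v\}\le2\exp\{-x^2/(2v+2Bx)\}$.
- *Rosenthal's inequality* (Hall and Heyde, 1980, Chapter 2). $\mathbb E\mathcal M^4\le C(\mathbb E\mathcal V^2+\sum_t\mathbb EX_t^4)$.
- *The martingale central limit theorem* (ibid., Chapter 3). If the increments are uniformly $o(1)$ and $\mathcal V$ tends in probability to a constant $v$, then $\mathcal M\Rightarrow N(0,v)$.
- *Bonami's lemma* (O'Donnell, 2014, Chapter 9). A multilinear form $Z$ of degree at most two in i.i.d. centred Bernoulli$(\alpha)$ variables satisfies $\mathbb EZ^4\le C(\mathbb EZ^2)^2$.

Only polynomially many times occur, so events that hold w.o.p. hold at all of them simultaneously. If $X$ is polynomially bounded and $X\prec n^\tau$, then each $L^p$ norm of $X$, $p<\infty$, is at most $n^{\tau+o(1)}$.

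**Proof of Lemma 1.** Condition 1 is immediate. In (a) and (b), the weights are within $O(1/n)$ of $(\kappa[k])$ in total variation. The largest is $\{\kappa(0)+o(1)\}/n$. This gives conditions 2 and 3.

In (c), the periodogram ordinates at positive frequencies are independent. After a common rescaling they are standard exponential, apart from a possible $\chi_1^2$ ordinate at the highest frequency. Each band contains order $n$ ordinates. Hence every feature is within $O_\prec(n^{-1/2})$ of the unit vector with equal positive coordinates.

It follows that $D_t\prec n^{-1/2}$ and $m-m_t\prec n^{1/2}$. The weights on the gated pool are $\{1+O_\prec(1/n)\}/m_t$, which gives condition 2.

Let $F_k$ be the empirical distribution function of the last $k$ residuals, and $F_k^{\rm old}$ that of the other $m-k$. For $m/2\le k<m$, the Dvoretzky–Kiefer–Wolfowitz inequality gives
$$\sup|F_m-F_k|=\frac{m-k}m\sup|F_k^{\rm old}-F_k|\prec\frac{\sqrt{m-k}}m.$$
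A union bound allows $k=m_t$, and condition 3 follows. ∎

**Proof of Lemma 2.** With hats denoting Laplace transforms, put
$$\mathcal T_j(\omega)=1-\hat h_j(\omega)=\frac\omega{\omega+a_j}\{1-\hat\kappa_j(\omega)\}.$$
The function $\hat\kappa_j$ is entire and $\hat\kappa_j(-a_j)\ne1$. So $\mathcal T_j$ has exactly one pole, at $-a_j$, and it determines $(a_j,\kappa_j)$. Hence $h\ne0$.

The Fourier transform of $\psi(|r|)$ is $|\mathcal T_2(iv)|^2-|\mathcal T_1(iv)|^2$. By Plancherel's theorem,
$$\|h\|^2=\int|\mathcal T_1(iv)-\mathcal T_2(iv)|^2\frac{dv}{2\pi},\qquad\|\psi\|^2=\frac12\int\big(|\mathcal T_1(iv)|^2-|\mathcal T_2(iv)|^2\big)^2\frac{dv}{2\pi}.\tag{5}$$

In the closed right half-plane, $\mathcal T_j$ vanishes only at $0$ and tends to $1$ at infinity. Suppose $\psi=0$. Then the two zeros at $0$ have the same order, and $|\mathcal T_1/\mathcal T_2|=1$ on the imaginary axis. The maximum principle, applied to this ratio and its reciprocal, gives $\mathcal T_1=\mathcal T_2$. This is a contradiction.

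The functions $h_j$ are bounded and decay exponentially. So does $H$, because $\int h_j=1$. Continuity of $\Lambda$ and $\Gamma$ follows, as does the limit of $\Lambda$ at infinity. Its behaviour at zero follows from continuity of translation in $L^2$.

The first term of $A_\beta$ has $L^2$ norm $\sqrt\beta\|h\|$, and the second has norm $O(\beta)$. This gives the behaviour of $\Gamma$ at zero. At infinity, use
$$|A_\beta(u,v)-\mathbf 1\{0\le u\le\beta\}\psi(u-v)|\le C\exp\{-(u-v+\operatorname{dist}(u,\{0,\beta\}))/C\}.\tag{6}$$
The right side has bounded $L^2$ norm.

If $\Lambda(\beta)=0$, then $H$ is periodic and hence zero, which is impossible. For $u$ just below $\beta$, $A_\beta(u,\cdot)$ has norm $\|h\|+O(\beta-u)$. Thus $\Gamma(\beta)>0$. ∎

### A.2 Linearisation and forgetting

Consider one method. The variables $U_t=1-F(R_t)$ are i.i.d. uniform. Put
$$\xi_t=\mathbf 1\{U_t<\alpha\}-\alpha,\qquad\widehat G_t(u)=\sum_iw_{i,t}\mathbf 1\{U_i<u\},$$
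with $\widehat G_t(u)=u$ for the infinite pool.

At a level $\alpha_t\in(0,1)$, the conditional miss probability is $p_t=1-F(q_t)$, and $E_t=\mathbf 1\{U_t<p_t\}$ almost surely. For a finite pool, $\widehat G_t(p_t)\le\alpha_t<\widehat G_t(p_t+)$. For the infinite pool, $p_t=\alpha_t$.

A *free run* omits the projection. It takes $p_t=0$ when $\alpha_t\le0$ and $p_t=1$ when $\alpha_t\ge1$. If it starts in $[-\gamma,1+\gamma]$, it stays there.

For $k\ge1$ put $g_j[k]=\gamma_j(1-\gamma_j)^{k-1}$ and $h_j[k]=g_j[k]+\kappa_j[k]-(g_j*\kappa_j)[k]$. The convolution here is discrete, and all sequences vanish for $k\le0$. Then
$$\sum_kh_j[k]=1,\qquad|h_j[k]|\le\frac Cne^{-k/(Cn)},\qquad nh_j[\lceil nu\rceil]\to h_j(u)\ \text{ in }L^1\text{ and }L^2.\tag{7}$$
The convergence follows from Lebesgue's differentiation theorem and dominated convergence. Suppressing $j$ on the left, define
$$x_t=p_t-\alpha,\qquad y_t=\sum_kh_j[k]\xi_{t-k},\qquad\zeta_t=E_t-p_t-\xi_t.$$
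The $\zeta_t$ are bounded martingale differences with conditional variance at most $|x_t|$.

**Lemma 3 (Linearisation).**

- (a) For a free run started at time $t_1$ at a deterministic level in $[-\gamma,1+\gamma]$, both $p_t-\alpha_t$ and $\alpha_t-\alpha-(1-\gamma)^{t-t_1}(\alpha_{t_1}-\alpha)$ are $O_\prec(n^{-1/2})$.
- (b) For the free run started at level $\alpha$ at time $t_0$, every $t\in[1,T]$ and every interval $I\subseteq[1,T]$,
$$x_t\prec n^{-1/2},\qquad x_t+y_t\prec n^{-3/4},\qquad\sum_{t\in I}(x_t+y_t+\zeta_t)\prec n^{1/4}.$$

*Proof.* (a) Use condition 3, Freedman's inequality on a grid of mesh $1/n$, and monotonicity between grid points. They give $\sup_u|\widehat G_t(u)-u|\prec n^{-1/2}$. By condition 2, $|\widehat G_t(p_t)-\alpha_t|\le\gamma$ w.o.p. Thus $p_t-\alpha_t\prec n^{-1/2}$.

With $\delta_t=\alpha_t-\alpha$, the update reads
$$\delta_{t+1}=(1-\gamma)\delta_t-\gamma(p_t-\alpha_t)-\gamma(E_t-p_t).$$
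Iterate this recursion. The second terms contribute $O_\prec(n^{-1/2})$. The third terms give a martingale whose increments and variation are at most $\gamma$, so they also contribute $O_\prec(n^{-1/2})$.

(b) By (a), $x_t\prec n^{-1/2}$ for all $t\ge t_0$. Put $\bar\xi_t=\sum_k\kappa[k]\xi_{t-k}$. The sum
$$\sum_k\kappa[k]\big(\mathbf 1\{U_{t-k}<u\}-u-\xi_{t-k}\big)$$
has terms $O(1/n)$ and variance $O(|u-\alpha|/n)$. The grid argument, restricted to $|u-\alpha|\le n^{-1/2+\epsilon}$, therefore gives $\widehat G_t(p_t)=p_t+\bar\xi_t+O_\prec(n^{-3/4})$. That is,
$$x_t=\delta_t-\bar\xi_t+O_\prec(n^{-3/4}).$$

Let $\delta^0_t=-\sum_kg[k](\xi_{t-k}-\bar\xi_{t-k})$. Then $y_t=\bar\xi_t-\delta_t^0$ and $\delta^0_{t+1}=\delta^0_t-\gamma(\xi_t-y_t)$. The error $e_t=\delta_t-\delta_t^0$ satisfies
$$e_{t+1}=e_t-\gamma(x_t+y_t+\zeta_t),\qquad x_t+y_t=e_t+O_\prec(n^{-3/4}).\tag{8}$$
Hence $e_{t+1}=(1-\gamma)e_t-\gamma\zeta_t+\gamma O_\prec(n^{-3/4})$.

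Iterate from $t_0$. For $t\ge1$ the initial term is $O(e^{-a\sqrt n})$. The martingale term has increments $O(1/n)$ and variation $O_\prec(n^{-3/2})$. So $e_t\prec n^{-3/4}$ for $1\le t\le T+1$. The second claim follows from (8). The third follows by summing the first identity in (8) over $I$. ∎

Put $L=\lceil n^{4/3}\rceil$, and let $\nu$ be the denominator of $\alpha$.

**Lemma 4 (Forgetting).** For the run in Lemma 3(b) and $1\le t\le T$, $p_t$ equals w.o.p. a function $\tilde p_t$ of $(Y_{t-L},\dots,Y_{t-1})$. This function depends on $t$ only through $t\bmod\nu$.

*Proof.* The level at time $t$ lies in
$$\mathcal L_t=\{\alpha+\gamma((t-t_0)\alpha+k):k\in\mathbb Z\}\cap[-\gamma,1+\gamma],$$
and this lattice has period $\nu$ in $t$. Consider two free runs on it, driven by the same data, with $\alpha_t-\alpha'_t=k_t\gamma\ge0$. Then
$$k_{t+1}=k_t-\mathbf 1\{p'_t\le U_t<p_t\}.$$
So runs keep their order, and they stay together once they meet.

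Start the highest and the lowest run at a time $t_1$. Put $t_2=t_1+\lceil n^{1.1}\rceil$ and $t_3=t_1+\lceil n^{1.31}\rceil$. Call $t$ *good* if both levels are in $(0,1)$ and, for a finite pool:

- all weights are at most $\gamma/5$;
- no closed interval of length $n^{-1.3}$ contains six of $U_{t-m},\dots,U_{t-1}$.

On $[t_2,t_3]$, the requirements on the levels and the weights hold w.o.p., by Lemma 3(a) and condition 2. The last requirement fails somewhere on $[t_2,t_3]$ with probability at most $Cn^{1.31}(n\cdot n^{-1.3})^5=o(1)$.

At a good time with a finite pool, $[p'_t,p_t]$ carries weight greater than $k_t\gamma$. It therefore contains at least $5k_t+1$ pool points, and so $p_t-p'_t\ge k_tn^{-1.3}$. The same inequality holds for the infinite pool, where $p_t-p_t'=k_t\gamma$.

Goodness of $t$ is $\mathcal H_{t-1}$-measurable. Hence the expectation of $k_t\mathbf 1\{\text{all times in }[t_2,t)\text{ are good}\}$ contracts by the factor $1-n^{-1.3}$ at each step. Since $k_{t_2}\le Cn$,
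$$P\{k_{t_3}\ge1\}\le o(1)+Cn\exp(-n^{0.01}/2)\le\tfrac12$$
for large $n$.

The event $\{k_{t_3}=0\}$ depends on at most $2n^{1.31}$ consecutive observations, and on it all lattice runs meet. The last $\lfloor L/2\rfloor$ steps before $t$ contain at least $n^{0.02}$ disjoint stretches of this kind, and these are independent. So w.o.p. all lattice runs started at time $t-\lfloor L/2\rfloor$ agree at time $t$. Define $\tilde p_t$ from the lowest of them. ∎

**A reduction.** By Lemma 3(a), the projected run equals the free run w.o.p. Replace $Q$ by a $C^3$ function on $[0,1]$ that agrees with it near $\alpha$. Differentiating the interval score in $q$ shows that, w.o.p.,
$$d_t^W=2\{Q(\tilde p_{1,t})-Q(\tilde p_{2,t})\},\qquad d_t^S=-\frac2\alpha\int_{\tilde p_{2,t}}^{\tilde p_{1,t}}Q'(u)\big(\mathbf 1\{U_t<u\}-\alpha\big)\,du.\tag{9}$$
The original differences satisfy $|d_t|\le(2/\alpha)|q_{1,t}-q_{2,t}|$, so they have polynomially bounded fourth moments. Using (9) as the definition therefore changes every sum by $O(n^{-D})$ in $L^2$, for every $D$.

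From now on we use (9), define $x_{j,t}$ and $\zeta_{j,t}$ from $\tilde p_{j,t}$, and drop the tildes. The $\zeta_{j,t}$ remain martingale differences, and Lemma 3(b) remains true. We also cut linear filters at lag $L$ where needed. By (7), this costs $O(e^{-n^{1/3}/C})$.

Each $d_t$ is now bounded and *local*, meaning a function of $Y_{t-L},\dots,Y_t$. Its law has period $\nu$. For bounded local variables $r_t\prec n^{-\tau}$, independence beyond lag $L$ gives
$$\operatorname{Var}\sum_{t\in I}r_t\le|I|\,n^{4/3-2\tau+o(1)}.\tag{10}$$

### A.3 Block sums

Put $h[k]=h_1[k]-h_2[k]$ and
$$\psi[k]=h[k]-\sum_{t\ge1}\big(h_1[t]h_1[t+k]-h_2[t]h_2[t+k]\big).$$
Define the bounded, local martingale differences
$$X_t^W=2c(\zeta_{1,t}-\zeta_{2,t}),\qquad X_t^S=-\frac{2c}\alpha\,\xi_t\sum_{k=1}^L\psi[k]\xi_{t-k}.$$
Let $V_t=\mathbb E[X_t^2\mid\mathcal H_{t-1}]/\sigma^2$ and $\Delta_t=x_{1,t}-x_{2,t}$.

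By (7), Lemma 3(b) and the central limit theorem, $\sqrt n\Delta_t\Rightarrow N(0,s^2\|h\|^2)$, with bounded moments. Likewise $\sqrt n\sum_k\psi[k]\xi_{t-k}\Rightarrow N(0,s^2\|\psi\|^2)$, with bounded moments. For width, $\sigma_W^2V_t=4c^2|\Delta_t|(1-|\Delta_t|)$. Hence, uniformly in $t$,
$$\mathbb EV_t^2\le C,\qquad V_t\Rightarrow V,\qquad\mathbb EV=1.\tag{11}$$
Here $V=\sqrt{\pi/2}\,|N|$ for width and $V=N^2$ for the score, with $N$ standard normal.

For $1\le b\le T$ put $v_b=b\sigma^2\varrho^2$, with $\varrho$ as in (1). By Lemma 2,
$$v_b^W\asymp\begin{cases}b^2/n,&b<n,\\ n+b/\sqrt n,&b\ge n,\end{cases}\qquad v_b^S\asymp b/n.\tag{12}$$

**Lemma 5 (Block sums).** We have $|\mathbb Ed_t|\le n^{-3/4+o(1)}$. Uniformly over intervals $I\subseteq[1,T]$ of any length $b$,
$$v_b^{-1/2}\sum_{t\in I}(d_t-\mathbb Ed_t)=Z_I+o_{L^2}(1),\qquad\mathbb EZ_I=0,\quad\mathbb EZ_I^2\to1,\quad\mathbb EZ_I^4\le C.$$
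For $I=[1,T]$ one may take $Z_I=\sum_tX_t/(\sigma\sqrt T)$.

*Proof.* By a subsequence argument, it suffices to treat a sequence of intervals for which $\beta=b/n$ converges in $[0,\infty]$.

*Width.* Taylor's formula gives $d_t^W=-2c\Delta_t+r_t$, with local $r_t\prec1/n$. Thus
$$d_t^W-2c(y_{1,t}-y_{2,t})\prec n^{-3/4},\tag{13}$$
which bounds the mean. Put
$$\mathcal Y=2c\sum_{t\in I}(y_{1,t}-y_{2,t})=2c\sum_il_i\xi_i,\qquad l_i=\sum_{t\in I}h[t-i].$$
Since $\sum_kh[k]=0$, (7) gives $|l_i|\le Ce^{-\operatorname{dist}(i,\partial I)/(Cn)}$. In particular $\sum_i|l_i|=O(n)$.

We also have $\sum_il_i^2\sim n\Lambda(\beta)$:

- If $\beta$ has a finite positive limit, this follows from (7).
- If $\beta\to0$, continuity of translation in $L^2$ gives $\sum_il_i^2\sim b^2\|h\|^2/n$.
- If $\beta\to\infty$, each end of $I$ contributes $n\|H\|^2+o(n)$.

So $\mathbb E\mathcal Y^2\sim4c^2s^2n\Lambda(\beta)$, and Bonami's lemma bounds $\mathbb E\mathcal Y^4$.

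If $b<n$, (13) shows that the centred sum differs from $\mathcal Y$ by at most $bn^{-3/4+o(1)}=o(\sqrt{v_b})$ in $L^2$. Take $Z_I=\mathcal Y/\sqrt{v_b}$.

If $b\ge n$, the last claim of Lemma 3(b) gives
$$\sum_Id_t^W=\mathcal Y+\sum_IX_t^W+\sum_Ir_t+O_\prec(n^{1/4}).$$
By (10), $\operatorname{Var}\sum_Ir_t\le bn^{-2/3+o(1)}=o(v_b)$. The last term is also negligible, since $v_b\ge n/C$. By (11), the martingale has variance $b\sigma_W^2\{1+o(1)\}$. Its covariance with $\mathcal Y$ is
$$2c\sum_{i\in I}l_i\,\mathbb E[\xi_iX_i^W]=O(\sqrt n)=o(v_b),$$
because $\mathbb E|X_i^W|\le C\,\mathbb E|\Delta_i|=O(n^{-1/2})$. Rosenthal's inequality bounds its fourth moment by $C(b^2\sigma_W^4+b\sigma_W^2)\le Cv_b^2$. Take $Z_I=(\mathcal Y+\sum_IX_t^W)/\sqrt{v_b}$.

For $b=T$, we have $\mathbb E\mathcal Y^2=O(n)=o(T\sigma_W^2)$, so $\mathcal Y$ can be dropped.

*Score.* For one method,
$$-\int_\alpha^{p_t}Q'(u)\big(\mathbf 1\{U_t<u\}-\alpha\big)du=c\Big(x_t\xi_t+\frac{x_t^2}2\Big)+O(|x_t|^3)+\int_\alpha^{p_t}\big[-Q'(u)(\mathbf 1\{U_t<u\}-u)-c\xi_t\big]du.$$
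The last integrand has mean zero and $L^2$ norm $O(|u-\alpha|^{1/2})$. Its integral is therefore a martingale difference with conditional variance $O(|x_t|^3)$. Replacing $x_t$ by $-y_t$ through Lemma 3(b), we obtain
$$d_t^S=\frac{2c}\alpha\Big\{-(y_{1,t}-y_{2,t})\xi_t+\frac{y_{1,t}^2-y_{2,t}^2}2\Big\}+\mu_t+r_t.$$
Here $\mu_t$ is a martingale difference with $\mathbb E\mu_t^2\le n^{-3/2+o(1)}$, and $r_t\prec n^{-5/4}$ is local. So $\mathbb Ed_t^S=O(1/n)$. By (10), the two remainders have sums with variance at most $bn^{-7/6+o(1)}=o(v_b)$.

The sum over $I$ of the expression in braces is $-\sum_{i>k}A_{ik}\xi_i\xi_k+\sum_iA_{ii}\xi_i^2$, where
$$A_{ik}=\mathbf 1\{i\in I\}h[i-k]-\sum_{t\in I}\big(h_1[t-i]h_1[t-k]-h_2[t-i]h_2[t-k]\big)\quad(i>k),$$
$$A_{ii}=\frac12\sum_{t\in I}\big(h_1[t-i]^2-h_2[t-i]^2\big).$$
By (7), $\max_i|A_{ii}|=O(1/n)$ and $\sum_i|A_{ii}|=O(b/n)$. So the diagonal has variance $O(b/n^2)=o(v_b)$.

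The off-diagonal part has variance $s^4\sum_{i>k}A_{ik}^2$, and $\sum_{i>k}A_{ik}^2\sim\Gamma(\beta)$:

- If $\beta$ has a finite positive limit, this follows from (7).
- If $\beta\to0$, the first term of $A_{ik}$ has Euclidean norm asymptotic to $\sqrt\beta\|h\|$, and the second has norm $O(\beta)$.
- If $\beta\to\infty$, (7) gives the discrete form of (6),
$$|A_{ik}-\mathbf 1\{i\in I\}\psi[i-k]|\le\frac Cn\exp\{-(i-k+\operatorname{dist}(i,\partial I))/(Cn)\}.$$
The squares of these errors sum to $O(1)$, while $b\sum_k\psi[k]^2\sim\beta\|\psi\|^2$.

Take for $Z_I$ the off-diagonal part multiplied by $2c/(\alpha\sqrt{v_b})$, and apply Bonami's lemma. The third case also gives the claim for $I=[1,T]$. ∎

### A.4 The theorems

**Proof of Theorem 1.** By (11) and locality, $T^{-1}\sum_tV_t$ has mean $1+o(1)$ and variance $O(L/T)=o(1)$. The $X_t$ are bounded and $T\sigma^2\to\infty$. Apply the martingale central limit theorem and Lemma 5. ∎

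**Proof of Theorem 2.** In this proof, compute $X_t$ and $V_t$ from the actual projected runs. They are then time-invariant functions of the levels and of $Y_{t-L},\dots,Y_t$. They agree w.o.p. with the versions above.

Put $X_t^K=X_t\mathbf 1\{V_t\le K\}$ and $\iota=\mathbb E[V\mathbf 1\{V\le K\}]$. Then $\iota>0$, and $\iota\to1$ as $K\to\infty$. Let
$$Z=\frac{\sum_tX_t}{\sigma\sqrt T},\qquad Z_K=\frac{\sum_tX_t^K}{\sigma\sqrt T}.$$
By (11) and locality, $T^{-1}\sum_tV_t\mathbf 1\{V_t\le K\}\to\iota$ in probability. So $(Z,Z_K)$ is asymptotically centred normal, with variances $1$ and $\iota$ and covariance $\iota$.

Define $P_{\tau,K}$, for large $n$, by its density with respect to $P$:
$$\mathcal D_\tau=\prod_{t=1}^T\Big(1+\frac{\tau X_t^K}{\iota\sigma\sqrt T}\Big).$$
Each factor has conditional mean one and is $1+o(1)$ uniformly. Successive conditioning gives $\mathbb E\mathcal D_\tau^2\le\exp(\tau^2K/\iota^2)$, which implies contiguity.

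The sum $\sum_t(X_t^K)^2/(T\sigma^2)$ differs from its compensator by a martingale of variance $O(1/(T\sigma^2))$. It therefore tends to $\iota$, and
$$\log\mathcal D_\tau=\frac{\tau Z_K}\iota-\frac{\tau^2}{2\iota}+o_P(1).$$
By Le Cam's third lemma, $Z\Rightarrow N(\tau,1)$ under $P_{\tau,K}$.

The product $Z\mathcal D_\tau$ is bounded in $L^{4/3}$, so $\mathbb E[Z\mathcal D_\tau]\to\tau$. The Cauchy–Schwarz inequality controls the $o_{L^2}(1)$ remainder of Lemma 5. Hence
$$\theta(P_{\tau,K})=\theta+\{\tau+o(1)\}\sigma/\sqrt T.\tag{14}$$
These facts and contiguity prove (b).

For (a), fix $z''>z'$ and an integer $N$, and put $\tau_k=2kz''$ for $0\le k\le N$. By (14), for large $n$ an interval of length at most $2z'\sigma/\sqrt T$ contains at most one of the points $\theta(P_{\tau_k,K})$. By contiguity, $J_n$ has such a length with probability tending to one under each of these laws. Summing the coverage probabilities gives
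$$(N+1)(1-\eta)\le\lim_n\mathbb E\max_k\mathcal D_{\tau_k}=\int\max_k\Phi'(x-\tau_k/\sqrt\iota)\,dx=1+N\{2\Phi(z''/\sqrt\iota)-1\}.$$
The limit is justified by the $L^2$ bound on the densities. Divide by $N$, then let $N\to\infty$, $K\to\infty$ and $z''\downarrow z'$. The result is $1-\eta\le2\Phi(z')-1$, that is, $z'\ge z$. ∎

**Proof of Theorem 3.** Let $\theta_0$ be the average of $\mathbb Ed_t$ over one period, and put $S_I=\sum_{t\in I}(d_t-\theta_0)$. By periodicity, Lemma 5 and (12),
$$|\mathbb ES_I|\le n^{-3/4+o(1)}=o\big(\sqrt{v_{|I|}}\big).$$

Let $B_i=S_{[i,i+b)}/\sqrt{v_b}$ for $1\le i\le N=T-b+1$. Uniformly in $i$, these variables have mean $o(1)$ and second moment $1+o(1)$. By Lemma 5, their squares are asymptotically uniformly integrable. Also, $B_i$ and $B_k$ are independent when $|i-k|>b+L$, and $b+L=o(T)$. Truncation, with the inequalities of Chebyshev and Markov, gives
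$$\frac1N\sum_iB_i\to0,\qquad\frac1N\sum_iB_i^2\to1,\qquad\frac1N\sum_iB_i^2\,\mathbf 1\{|B_i|>\epsilon\sqrt{T/b}\}\to0$$
in probability, for every $\epsilon>0$.

Write $\bar d^*$ for the resampled mean and $\mathbb E^*$ for the bootstrap expectation. By Lindeberg's theorem, the bootstrap law of $\sqrt{bT/v_b}\,(\bar d^*-\mathbb E^*\bar d^*)$ tends to $N(0,1)$ in probability.

It remains to check the centre. Counting how often each $d_t$ occurs in a block gives
$$\mathbb E^*\bar d^*-\bar d=\Big(\frac1N-\frac1T\Big)S_{[1,T]}-\frac1{Nb}\sum_{k=1}^{b-1}\big(S_{[1,k]}+S_{(T-k,T]}\big).$$
By (12), $v_k\le Cv_b$ for $k\le b$. By Minkowski's inequality, $S_{[1,T]}$ has $L^2$ norm at most $C(T/b)\sqrt{v_b}$. So the display has $L^2$ norm $O(\sqrt{v_b}/T)=o(\sqrt{v_b/(bT)})$.

Since $v_b/(bT)=\varrho^2\sigma^2/T$, (2) follows. Theorem 1 then gives the coverage. ∎

### A.5 The corollaries and Proposition 1

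**Proof of Corollary 1.** Part (a) follows from (1), Lemma 2 and Theorem 3.

For (b), Taylor's formula gives
$$d_t^W=-2c\Delta_t+Q''(\alpha)(x_{1,t}^2-x_{2,t}^2)+O_\prec(n^{-3/2}),\qquad Q''(\alpha)=-f'(q^*)/f(q^*)^3.$$
By Lemma 3(b) and (7), $\mathbb Ex_{j,t}^2=s^2\|h_j\|^2/n+o(1/n)$. The last claim of Lemma 3(b) gives $|T^{-1}\sum_t\mathbb Ex_{j,t}|\le n^{1/4+o(1)}/T=o(1/n)$. This proves (3).

If $b\asymp n$, the bootstrap half-length has order $T^{-1/2}$. If also $T=o(n^2)$, then
$$\bar d^W=O(1/n)+O_P(n^{-1/4}T^{-1/2})=o_P(T^{-1/2}).$$
So the bootstrap interval contains zero with probability tending to one. On the other hand, $\sqrt T|\theta_W|/\sigma_W\asymp(T/n^{3/2})^{1/2}\to\infty$, which gives the claim for efficient intervals.

For (c), a uniform profile gives
$$h_j(u)=g_j(u)+\frac{g_j(u)-g_j(u-M)}{a_jM}.\tag{15}$$
With $x=a_jM$, it follows that
$$2M\|h_j\|^2=x+2+\frac2x-2\Big(1+\frac1x\Big)e^{-x}.$$
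This is strictly increasing for $x>5$. The half-normal density has $f'(q^*)<0$, and (3) completes the proof. ∎

**Proof of Corollary 2.** (a) Here $h_j=g_j$ and $\int_0^\infty g_j(t)g_j(t+r)\,dt=g_j(r)/2$. Thus $\psi=h/2$.

Put $\epsilon_j=e^{-2a_j\beta}$ and $\chi=(a_1-a_2)/(a_1+a_2)$. Direct integration gives $A_\beta=0$ for $u>\beta$, and
$$2A_\beta(u,v)=\sum_{j=1}^2(-1)^{j-1}g_j(u-v)\times\begin{cases}1+e^{-2a_j(\beta-u)},&0\le u\le\beta,\\ -(1-\epsilon_j)e^{2a_ju},&u<0.\end{cases}$$
Since $\langle g_j,g_k\rangle=a_ja_k/(a_j+a_k)$, we have $\|h\|^2=\chi^2(a_1+a_2)/2$ and $\langle h,g_j\rangle=a_j\chi/2$.

The region $0\le u\le\beta$ contributes to $4\Gamma(\beta)$ the amount
$$\beta\|h\|^2+\frac\chi2(\epsilon_2-\epsilon_1)+\frac{2-\epsilon_1^2-\epsilon_2^2}8-\frac{1-\chi^2}4(1-\epsilon_1\epsilon_2).$$
The region $u<0$ contributes
$$\frac{(1-\epsilon_1)^2+(1-\epsilon_2)^2}8-\frac{1-\chi^2}4(1-\epsilon_1)(1-\epsilon_2).$$
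Their sum is
$$4\Gamma(\beta)=\beta\|h\|^2+\frac\chi2(\epsilon_2-\epsilon_1)+\frac{\chi^2}4(2-\epsilon_1-\epsilon_2).$$
Dividing by $4\beta\|\psi\|^2=\beta\|h\|^2$ gives (4).

The second term of (4) decreases strictly from $1$ to $0$, because $(1-e^{-x})/x$ is strictly decreasing. The third is twice the average of $e^{-2a\beta}$ over $a$ between $a_1$ and $a_2$. It decreases strictly from $2$ to $0$.

(b) By (15), $h_j\to g_j$ in $L^1$ and $L^2$. By the inequalities of Young and Minkowski, $\|h\|$, $\|\psi\|$ and $\Gamma(\beta)$ are continuous under this convergence.

(c) Both methods are regular for large $M$. By the same continuity, we may evaluate (5) at the limits
$$\mathcal T_1(\omega)=\frac\omega{\omega+a},\qquad\mathcal T_2(\omega)=\frac{\omega^2}{(\omega+a)(\omega+\lambda)}.$$
Put $k(v)=v^2/\{(v^2+a^2)(v^2+\lambda^2)\}$. At $\omega=iv$,
$$|\mathcal T_1-\mathcal T_2|^2=|\mathcal T_1|^2-|\mathcal T_2|^2=\lambda^2k(v).$$
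Partial fractions give
$$\int k\,\frac{dv}{2\pi}=\frac1{2(a+\lambda)},\qquad\int k^2\,\frac{dv}{2\pi}=\frac1{4(a+\lambda)^3}.$$
Hence $\|h\|^2/\|\psi\|^2\to4(a+\lambda)^2/\lambda^2$. ∎

**Proof of Proposition 1.** Given the past, exactly one method misses with probability $|\Delta_t|$. So $N_T-\sum_t|\Delta_t|$ is a martingale with variance $O(T/\sqrt n)$, and it is $o_P(T/\sqrt n)$. By (11) and locality, $4c^2\sum_t|\Delta_t|/(T\sigma_W^2)\to1$ in probability. Therefore $4\hat c^2N_T/(T\sigma_W^2)\to1$ in probability, which proves (a). Part (b) follows from Theorem 3. ∎
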